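# The Gaussian range of self-normalized Langevin averages under state-dependent gradient noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun proved a relative Gaussian tail approximation on $[0,r]$ for bias- and variance-corrected averages of stochastic gradient Langevin dynamics with state-independent gradient noise. For step size $\eta$ and observation time $T$, the conditions are

$$r^4\log(T+e)/T\to0,\qquad r\eta^2\sqrt T\to0,$$

and they allow $r$ close to $\eta^{-2/3}$. We keep these conditions and determine how far the theorem extends to smooth, weakly dissipative models of fixed dimension whose gradient noise is sub-Gaussian with scale $K(1+|x|^2)^{\beta/2}$, $0\le\beta\le1$.

It extends to all such models and schedules if and only if $\beta\le11/12$. For $11/12<\beta<1$, the radii attainable for all models are exactly $r=o(\eta^{-(5-4\beta)/2})$. For $\beta=1$ and dissipativity constant $\kappa$, the threshold over the class is $r^2=2\kappa K^{-2}\eta^{-1}\log T$, and its constant is optimal. The counterexamples have a linear drift, a linear observable and an exact variance normalizer. For a scalar model with two sample losses we find the exact transition point and the non-Gaussian rate beyond it. Discarding the states outside a ball of radius $\log T$ restores the whole range for every $\beta\le1$.

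**Keywords.** Stochastic gradient Langevin dynamics, Cramér-type moderate deviations, self-normalization, multiplicative noise, trimming.

## 1 Introduction

A relative tail approximation at level $r$ can be destroyed by one event that is much more likely than $\overline\Phi(r)=1-\Phi(r)$. Gradient noise of size $|x|^\beta$ supplies a candidate. Heuristically, it can carry the chain to a large height $y$ at a cost in log-probability of order $\eta^{-1}y^{2-2\beta}$, or $\eta^{-1}\log(\eta y^2)$ when $\beta=1$. One excursion to height $r\sqrt T$ moves a time average by about $r$ standard errors. A normalizer containing the noise covariance can grow along the same excursion, so one might expect it to compensate. We show that it need not, and we locate the level at which the approximation breaks.

For the Euler–Maruyama scheme, self-normalized Cramér-type moderate deviations go back to Lu, Tan and Xu [LTX22] and Fan, Hu and Xu [FHX24]. Dai, Fan and Lu [DFL26] treated stochastic gradient Langevin dynamics (SGLD) under a uniform sub-Gaussian bound. Chen, Jiang, Lu and Wang [CJLW26] allowed unbounded noise covariance for $m$ steps of stochastic gradient descent. They assume that every sample gradient is strongly monotone, and their range in that case is at most $o(m^{1/24})$.

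The closest work is Sun's [Sun26b]. It corrects the bias and the variance to first order and reaches $r=o(\eta^{-2/3}[\log(1/\eta)]^{-1/6})$, for strongly dissipative drifts and state-independent noise. As reported there, the earlier result [Sun26a] covers weak dissipativity and state-dependent noise when $r^2\eta\to0$. Section 11.4 of [Sun26b] explains why the proof of the larger range does not cover that class.

Power tails caused by multiplicative noise go back to Kesten [Kes73]. For stochastic gradient methods and their averages, see [GSZ21, HM21, KZ25]. The passage from Gaussian tails to one large jump is classical for independent sums [Nag79]. Buraczewski, Damek, Mikosch and Zienkiewicz [BDMZ13] obtained large deviations for sums of a fixed Kesten recursion. Here the sum is self-normalized, the recursion may be nonlinear, and its tail index diverges as $\eta\to0$.

Our main result, Theorem 2.3, gives the sharp extra condition under which Sun's statistic has Gaussian tails throughout a class of state-dependent models. Theorem 2.2 shows that trimming removes this condition. Theorem 2.5 solves one scalar model on both sides of its transition. All three assume Sun's two schedule conditions.

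The main difficulty is in the positive results. The one-step variance expansion holds where $\eta|x|^2$ is bounded. When $r^2\gg1/\eta$, leaving that region can be much more likely than $\overline\Phi(r)$, so a union bound cannot localize the chain. We show instead that excursions remain rare *conditionally on the deviation*. For this we join two Lyapunov functions, and we prove that the bias correction grows at most linearly up to radius $\eta^{-2}$.

Sections 3–5 prove the positive results, and Sections 6 and 7 treat the two obstructions. Section 8 discusses convex sample losses, computed statistics and scope.

## 2 Model and main results

Fix $\delta>0$ and $x_0\in\mathbb R^d$. The SGLD chain is

$$X_{k+1}=X_k+\eta b(X_k)+\eta Z(X_k,\zeta_{k+1})+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=x_0,\qquad T=m\eta. \tag{1}$$

Here $(\zeta_k)$ and $(\xi_k)$ are independent i.i.d. sequences, and $\xi_k$ is standard Gaussian. Let $P$ be the transition kernel and $B_R$ the closed centered ball of radius $R$. Put $q(x)=1+|x|^2$ and $\|\phi\|_{[j]}=\sum_{i=1}^j\|D^i\phi\|_\infty$.

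**Assumption 2.1 (Growth exponent $\beta$).** The noise $Z(x,\zeta)$ is centered, with covariance $\Sigma=\sigma_0\sigma_0^\top$. We have $b,\sigma_0\in C^6$, the observable $h\in C^5$ is nonconstant, and $\|b\|_{[6]},\|\sigma_0\|_{[6]},\|h\|_{[5]}$ are finite. For some $\kappa,K>0$, $\kappa_0\ge0$ and $0\le\beta\le1$,

$$\langle b(x)-b(y),x-y\rangle\le-\kappa|x-y|^2+\kappa_0,\qquad \mathbb Ee^{t\cdot Z(x,\zeta)}\le e^{K^2q(x)^\beta|t|^2/2} \tag{2}$$

for all $x,y,t$. The class of such models is $\mathcal M(\beta,\kappa,K)$.

The trajectory class of [Sun26b] has $\beta=0$. The noise bound in Section 3 of that paper is the case $\beta=1$.

Let $\pi_\eta$ be the invariant law of the diffusion with generator $L_\eta=b\cdot\nabla+\frac12(\delta I+\eta\Sigma):D^2$. Let $f$ be the Lipschitz solution of $L_\eta f=h-\pi_\eta h$ with $f(0)=0$. Following [Sun26b], define

$$\begin{aligned}
\mathcal A_2\phi&=\tfrac12D^2\phi[b,b]+\tfrac\delta2\,b\cdot\nabla\Delta\phi+\tfrac{\delta^2}8\Delta^2\phi,\\
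v^\phi&=\delta\big|\nabla\phi+\eta D^2\phi\,b+\tfrac{\eta\delta}2\nabla\Delta\phi\big|^2+\eta|\sigma_0^\top\nabla\phi|^2+\tfrac{\eta\delta^2}2\|D^2\phi\|_{\rm HS}^2 .
\end{aligned}$$

Put $H=h-\pi_\eta h+\eta\mathcal A_2f$ and $v=v^f$. For $0<R\le\infty$, set

$$N_R=\eta\sum_{k<m}(H\mathbf 1_{B_R})(X_k),\qquad V_R=\eta\sum_{k<m}(v\mathbf 1_{B_R})(X_k),\qquad W_R=\frac{N_R}{\sqrt{V_R}},$$

with $W_R=0$ if $V_R=0$. We drop the subscript when $R=\infty$. Thus $W$ is the corrected statistic of [Sun26b, Theorem 7.2], and $W_R$ is the same statistic computed from the states in $B_R$. Trimming does not change the chain.

A sequence $(\eta,m,r)$ with $\eta\to0$ and $T,r\to\infty$ is an *admissible schedule* if

$$r^4\log(T+e)/T\to0,\qquad r\eta^2\sqrt T\to0. \tag{3}$$

A statistic $Y$ has *Gaussian tails up to $r$* if, for both signs,

$$\sup_{0\le z\le r}\left|\frac{\mathbb P(\pm Y>z)}{\overline\Phi(z)}-1\right|\to0 .$$

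**Theorem 2.2 (The trimmed statistic).** *Under Assumption 2.1 and along an admissible schedule, suppose that*

$$\log T\le R\le\eta^{-2},\qquad \eta rR^{2\beta-1}/\sqrt T\to0. \tag{4}$$

*Then $W_R$ has Gaussian tails up to $r$. The choice $R=\log T$ always satisfies (4) eventually.*

**Theorem 2.3 (Sharp range without trimming).** *Fix an admissible schedule.*

*(a) Let $0\le\beta<1$. Then $W$ has Gaussian tails up to $r$ in every model with growth exponent $\beta$ if and only if*

$$\frac{\eta r^2}{(r\sqrt T)^{2-2\beta}}\to0. \tag{5}$$

*(b) Fix $\kappa,K>0$ and put $\bar u=\limsup\eta r^2/\log T$. If $\bar u<2\kappa/K^2$, then $W$ has Gaussian tails up to $r$ in every model of $\mathcal M(1,\kappa,K)$. If $\bar u>2\kappa/K^2$, this fails in some model of that class.*

*The counterexamples can be taken in dimension two, with a strongly convex quadratic potential, a linear observable and conditionally Gaussian gradient noise. They satisfy $\limsup\mathbb P(W>r)/\overline\Phi(r)=\infty$.*

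Say that radii $r=r_\eta\to\infty$ are *attainable* for a class if some admissible schedule with these radii gives $W$ Gaussian tails up to $r$ in every model of the class.

**Corollary 2.4 (Critical growth and attainable radii).**

*(i) The statistic $W$ has Gaussian tails up to $r$ for every admissible schedule and every model with growth exponent $\beta$ if and only if $\beta\le11/12$.*

*(ii) For the models with growth exponent $\beta\in(11/12,1)$, the attainable radii are exactly $r=o(\eta^{-(5-4\beta)/2})$.*

*(iii) For $\mathcal M(1,\kappa,K)$, the radii are attainable if $\limsup\eta r^2/\log(1/\eta)<6\kappa/K^2$. They are not attainable if this upper limit exceeds $6\kappa/K^2$.*

*Proof.* For (ii), conditions (3) and (5) give $\eta r^2=o(\eta^{4\beta-4})$. Conversely, take $r\sqrt T\sim\epsilon\eta^{-2}$ with $\epsilon\to0$ slowly enough. Then (5) holds, and (3) holds because $(5-4\beta)/2<2/3$.

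For (iii), the choice $T\sim\eta^{-3}/\log^2(1/\eta)$ proves the first claim. The second follows because (3) forces $T\le\eta^{-3}$ whenever $r^2\ge1/\eta$.

For (i), at $\beta=11/12$ the sixth power of the ratio in (5) is

$$\eta^6r^{11}/\sqrt T=(r\eta^2\sqrt T)^3(r^4/T)^2\to0 .$$

Smaller $\beta$ decreases the ratio. If $\beta>11/12$, take $T\sim\eta^{-8/3}$ and $r=\eta^{-a}$ with $(5-4\beta)/2<a<2/3$. This schedule is admissible, and (ii) or (iii) excludes it. □

The scalar model draws the sample loss $-x^2/2$ with probability $p\in(0,1/2)$, and the loss $x^2/2$ otherwise:

$$X_{k+1}=(1+\eta\varepsilon_{k+1})X_k+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=0,\qquad \mathbb P(\varepsilon=1)=p=1-\mathbb P(\varepsilon=-1). \tag{6}$$

Take $h(x)=\kappa x$, where

$$\kappa=1-2p,\qquad s=4p(1-p),\qquad\alpha=\log\frac{1-p}p,\qquad\gamma=\frac{s\log(1/s)}{1-s}\in(0,1).$$

**Theorem 2.5 (An exact transition).** *In the model (6), take an admissible schedule with $\eta r^2/\log T\to u\in[0,\infty]$. If $u<\alpha/(1-\gamma)$, then $W$ has Gaussian tails up to $r$. If $u>\alpha/(1-\gamma)$, then*

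$$-\frac2{r^2}\log\mathbb P(W>r)\longrightarrow\gamma+\frac\alpha u<1. \tag{7}$$

### 2.1 Quoted results and conventions

The proofs use four results from [Sun26b]. The first three hold under Assumption 2.1, uniformly for small $\eta$.

- **(F1)** (Lemma A.2.) If $2\le j\le6$ and $w\in C^{j-1}$ has $\|w\|_{[j-1]}<\infty$, then $L_\eta\phi=w-\pi_\eta w$, $\phi(0)=0$, has a unique Lipschitz $C^j$ solution. It satisfies $\|\phi\|_{[j]}\le C\|w\|_{[j-1]}$. In particular $\|f\|_{[6]}\le C$.
- **(F2)** (Lemma A.3.) The number $\nu_0=\delta\pi_\eta|\nabla f|^2$ has a positive limit as $\eta\to0$.
- **(F3)** (Proposition 3.2.) If $\|\phi\|_{[5]}\le C$ and $\eta q(x)\le1$, then $|\operatorname{Var}_x\phi(X_1)-\eta v^\phi(x)|\le C'\eta^3q(x)^{3/2}$.
- **(F4)** (Lemma 5.1, derived from [FGL13].) Suppose that a martingale started at zero has increments bounded by $\epsilon\le1/2$. Suppose that its final predictable variation is within $a\le1/4$ of one, except with probability $p_0$. Then its final value is within Kolmogorov distance $C(\epsilon|\log\epsilon|+\sqrt a)+p_0$ of $N(0,1)$.

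Constants may depend on the fixed model, and estimates are asserted eventually along the schedule. Replacing $h$ by $-h$ exchanges the two tails, so we treat upper tails only. Put

$$\rho=\log T,\qquad\lambda_*=\frac{4r}{\sqrt{\nu_0T}},\qquad\tau_R=\inf\{k:|X_k|>R\},\qquad\tau=\tau_\rho .$$

We write $\widetilde O(a)$ for a quantity bounded by $C\rho^Ca$. Condition (3) gives $T\le\eta^{-4}$ and $r=o(\eta^{-2/3})$. Hence $\rho\le4\log(1/\eta)$, and

$$\widetilde O(\eta^{3/2}+\lambda_*\eta)+O(\lambda_*^2)=o(r^{-2}),\qquad\lambda_*(\rho+\eta^2T)\to0. \tag{8}$$

Given $X_0=x$, write $\Gamma=X_1-x$ and $D(x)=\delta+\eta K^2q(x)^\beta$. The vector $\Gamma-\eta b(x)$ is sub-Gaussian with proxy $\eta D(x)$. Integrating its moment generating function against a Gaussian density gives

$$\mathbb E_x\exp\{a|\Gamma-\eta b(x)|^2/D(x)\}\le(1-2a\eta)^{-d/2},\qquad0\le2a\eta<1. \tag{9}$$

In particular, $\mathbb E_xe^{c|\Gamma|^2/\eta}\le C$ on $B_\rho$.

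## 3 One-step estimates

### 3.1 Correctors on a logarithmic ball

**Lemma 3.1 (Weak expansions).** *For $\phi\in C^6$ and $\phi\in C^3$, respectively,*

$$|P\phi-\phi-\eta L_\eta\phi-\eta^2\mathcal A_2\phi|\le C\eta^3q^3\|\phi\|_{[6]},\qquad|P\phi-\phi-\eta L_\eta\phi|\le C\eta^{3/2}q^{3/2}\|\phi\|_{[3]}.$$

*Proof.* The function $g(t)=\mathbb E\phi(x+t\sqrt\delta\xi+t^2(b(x)+Z(x,\zeta)))$ is even, and $g(\sqrt\eta)=P\phi(x)$. On $[0,1]$ we have $|g^{(j)}|\le Cq^{j/2}\|\phi\|_{[j]}$. Its Taylor coefficients of orders two and four are $b\cdot\nabla\phi+\frac\delta2\Delta\phi$ and $\frac12\Sigma:D^2\phi+\mathcal A_2\phi$. Apply Taylor's formula with remainder of order six or three. □

Fix a smooth $\chi_0$ that equals one on $B_2$ and vanishes outside $B_3$. Put $\chi=\chi_0(\cdot/\rho)$. If $\phi(0)=0$, Leibniz's rule gives $\|\chi\phi\|_{[j]}\le C\|\phi\|_{[j]}$ and $|\chi\phi|\le C\rho\|\phi\|_{[1]}$. For a large constant $A$, define

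$$F_\pm=\chi\,(-f\pm A\eta^2q^3).$$

Then $|F_\pm|\le C\rho$ and $\|F_\pm\|_{[6]}\le C$. For $F=F_+$ or $F=F_-$, put

$$\psi_x(\lambda)=\log\mathbb E_xe^{\lambda(F(X_1)-PF(x))},\qquad Q_\lambda(x,dy)=\frac{e^{\lambda F(y)}P(x,dy)}{Pe^{\lambda F}(x)} .$$

**Lemma 3.2 (Bias, cumulants and clock).** *Uniformly in $x\in B_\rho$ and $0\le\lambda\le2\lambda_*$,*

$$\pm(PF_\pm-F_\pm+\eta H)\le C\eta^3, \tag{10}$$

$$\psi_x''(\lambda)=\eta\{v(x)+o(r^{-2})\}. \tag{11}$$

*There are also an affine function $\nu(\lambda)=\nu_0+o(1)$ and uniformly Lipschitz functions $g_\lambda$ such that, on $B_\rho$,*

$$Q_\lambda g_\lambda-g_\lambda=\eta\{v-\nu(\lambda)+o(r^{-2})\}. \tag{12}$$

*Proof.* By (2), $L_\eta q^3\le C-cq^3$. On $B_\rho$, Lemma 3.1 therefore gives

$$|P(\chi f)-\chi f-\eta H|\le C\eta^3q^3,\qquad P(\chi q^3)-\chi q^3\le\eta(C-cq^3).$$

A large $A$ proves (10).

Put $Y=F(X_1)-PF(x)$. Then $|\lambda Y|\le1$ and $\|Y\|_4\le C\sqrt\eta$. By (F3), $\mathbb EY^2=\eta v+\widetilde O(\eta^3)$. Taylor's formula shows that $Y$ differs from the symmetric variable $\sqrt{\eta\delta}\,\nabla F(x)\cdot\xi$ by $\widetilde O(\eta)$ in $L^3$. Hence $\mathbb EY^3=\widetilde O(\eta^2)$. Expanding the exponentials in the tilted variance gives

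$$\psi_x''(\lambda)=\mathbb EY^2+\lambda\mathbb EY^3+O(\lambda^2\eta^2),$$

and (8) yields (11).

Use (F1) to solve $L_\eta u_i=w_i-\pi_\eta w_i$ successively for

$$w_0=\delta|\nabla f|^2,\qquad w_1=\delta\nabla f\cdot\nabla u_0,\qquad w_2=\chi\{(v-w_0)/\eta-\mathcal A_2u_0\}.$$

We have $\|u_0\|_{[6]}+\|u_1\|_{[6]}\le C$. Also $\|w_2\|_\infty+\|w_2\|_{[2]}=\widetilde O(1)$, so $\|u_2\|_{[3]}=\widetilde O(1)$. Set

$$g_\lambda=u_0+\lambda u_1+\eta u_2,\qquad\nu(\lambda)=\pi_\eta(w_0+\lambda w_1+\eta w_2).$$

On $B_\rho$, Lemma 3.1 gives

$$Pg_\lambda-g_\lambda=\eta\{v+\lambda w_1-\nu(\lambda)+\widetilde O(\eta^{3/2}+\lambda\eta)\}.$$

Polarizing (F3) gives $\operatorname{Cov}_x(u_0(X_1),F(X_1))=-\eta w_1+\widetilde O(\eta^2)$. Consequently

$$Q_\lambda g_\lambda-Pg_\lambda=\lambda\operatorname{Cov}_x(g_\lambda(X_1),F(X_1))+O(\lambda^2\eta^{3/2})=\eta\{-\lambda w_1+\widetilde O(\lambda\eta)+O(\lambda^2)\}.$$

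Add the two identities and use (8). □

### 3.2 Growth of the bias correction

The bounds in (F1) give only $|\mathcal A_2f|\le Cq$, which is too weak for the sharp thresholds. The next lemma improves this although $\Sigma$ may be unbounded and degenerate. It combines a time change with a Cameron–Martin shift, in the spirit of Krylov's quasiderivatives [Kry04].

**Lemma 3.3 (The Hessian along the drift).** *For every $x$, $|D^2f(x)\,b(x)|\le C(\eta^{-1}+\eta|x|)$. Consequently*

$$|H(x)|\le C(1+|x|)\qquad\text{for }|x|\le\eta^{-2}. \tag{13}$$

*Proof.* Let $a=(\sqrt\delta I,\sqrt\eta\sigma_0)$, a matrix with $n$ columns, and let $\mathsf B$ be a Brownian motion in $\mathbb R^n$. For $t\in[1,2]$ and $y\in\mathbb R^n$, solve

$$dY_s=\eta t\,b(Y_s)\,ds+\sqrt{\eta t}\,a(Y_s)(d\mathsf B_s+y\,ds),\qquad Y_0=x,\qquad0\le s\le1.$$

The solution is differentiable in every $L^p$, twice in $x$ and once in $(t,y)$ [Kry80, Section 2.8]. All derivatives below are taken at $y=0$.

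Put $\varsigma=\sqrt\eta+\eta|x|$. The coefficients $\eta b$ and $\sqrt\eta a$ are $O(\varsigma)$ at $x$, and their first two derivatives are $O(\eta)$ everywhere. Apply the Burkholder and Gronwall inequalities to the equation and its variation equations. In $L^4$, uniformly in $x,t,s$, we obtain $Y_s-x=O(\varsigma)$ and

$$\begin{gathered}D_xY_s=I+O(\eta),\qquad D_x^2Y_s=O(\eta),\qquad D_yY_1=\sqrt{\eta t}\,a(x)+O(\eta\varsigma),\\ \partial_tY_1=\eta b(x)+\tfrac12\sqrt{\eta/t}\,a(x)\mathsf B_1+O(\eta\varsigma).\end{gathered}$$

Therefore, in $L^2$,

$$\eta b(x)=\partial_tY_1-\frac1{2t}(D_yY_1)\mathsf B_1+O(\eta\varsigma). \tag{14}$$

Let $w=\partial_jf$, which is bounded with bounded gradient. The Cameron–Martin formula gives

$$\mathbb E[w(Y_1(y))(\mathsf B_1^i+y_i)]=\mathbb E[w(Y_1(0))\,\mathsf B_1^ie^{y\cdot\mathsf B_1-|y|^2/2}].$$

Differentiating in $y_i$ at zero and summing over $i$ yields

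$$\mathbb E[\nabla w(Y_1)\cdot(D_yY_1)\mathsf B_1]=\mathbb E[w(Y_1)(|\mathsf B_1|^2-n)]=O(1).$$

Moreover, $\int_1^2\mathbb E[\nabla w(Y_1)\cdot\partial_tY_1]\,dt$ is a difference of two expectations of $w$, so it is $O(1)$. By (14),

$$\Big|\int_1^2\mathbb E[D^2f(Y_1)]\,b(x)\,dt\Big|\le C(\eta^{-1}+\varsigma).$$

Itô's formula gives $f(x)=\mathbb Ef(Y_1)-\eta t\int_0^1\mathbb E[h(Y_s)-\pi_\eta h]\,ds$. Two differentiations in $x$ show that $D^2f(x)=\mathbb ED^2f(Y_1)+O(\eta)$. This proves the first claim.

For $|x|\le\eta^{-2}$ it follows that $\eta|D^2f[b,b]|\le C(1+|x|)$. The other terms of $H$ grow at most linearly. □

## 4 Excursions under an exponential weight

### 4.1 The cost of an excursion

Define

$$\omega(x)=\frac{|x|^2}{D(x)},\qquad U(x)=\int_0^{|x|^2}\frac{dy}{\delta+\eta K^2(1+y)^\beta}.$$

We write $U(R)$ for the value of $U$ at radius $R$. Since $D\le C(1+\eta|x|^2)$,

$$c\min(|x|^2,\eta^{-1})\le\omega\le U\le|x|^2/\delta,\qquad U\ge c\log q,\qquad U(\rho)\ge\rho^2/(2\delta). \tag{15}$$

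**Lemma 4.1 (Radial Lyapunov functions).** *Fix $0<\theta_0\le\theta_1<\kappa$. Let $\Psi=\Lambda(U)$, where $\Lambda(0)=0$ and $\theta_0\le\Lambda'\le\theta_1$ on $\mathbb R$. Suppose that $\Lambda$ is linear, or that $\beta=1$ and $\operatorname{Lip}(\Lambda')\le\kappa\eta$. With constants depending on $\Lambda$ only through $\theta_0,\theta_1$,*

$$\Psi(x+\Gamma)-\Psi(x)\le\frac{2\Lambda'(U(x))\,x\cdot\Gamma+C|\Gamma|^2}{D(x)},\qquad Pe^\Psi\le e^{\Psi+\eta(C-c\omega)}. \tag{16}$$

*For every fixed $0<\theta<\kappa$ and all $y>0$,*

$$\mathbb P\Big(\max_{k\le m}U(X_k)\ge y\Big)\le CTe^{-\theta y}. \tag{17}$$

*Proof.* Concavity in $|x|^2$ gives $U(x+\Gamma)\le U(x)+Y_1+Y_2$, where $Y_1=2x\cdot\Gamma/D$ and $Y_2=|\Gamma|^2/D$. Put $\theta=\Lambda'(U(x))$. The first bound in (16) is immediate for linear $\Lambda$. In the other case the increment of $\Psi$ is at most $\theta Y_1+\kappa\eta Y_1^2+\kappa Y_2$, and $\eta Y_1^2\le4Y_2/K^2$.

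Choose $a>1$ and $\kappa'$ with $a\theta_1<\kappa'<\kappa$. By (2), $x\cdot b(x)\le-\kappa'|x|^2+C$. Apply Hölder's inequality with exponent $a$ to the linear term, and use (9) for the quadratic term. This gives

$$\log Pe^\Psi-\Psi\le\eta\{C-2\theta(\kappa'-a\theta)\omega+C\eta\omega\},$$

which proves the second bound.

By (15), $C-c\omega$ is positive only on a fixed ball. Hence $Pe^{\theta U}\le e^{\theta U}+C\eta$, and optional stopping gives (17). □

### 4.2 Joining two Lyapunov functions

Lyapunov functions are a standard tool for Feynman–Kac weights; see [FRS18]. We need one that loses only a bounded factor over the whole time $T$.

Fix $c_1,C_1>0$ and a measurable function $G\le C_1(1+\omega)$. Call $\phi$ an *inner function* for $G$ if $|\phi|\le1$, $\|\phi\|_{[2]}\le1$ and

$$e^{\eta G}Pe^\phi\le e^\phi\quad\text{on }B_\rho .$$

Call $\Psi$ an *outer function* for $G$ if $c_1U\le\Psi\le C_1U$ and

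$$e^{\eta G}Pe^\Psi\le e^{\Psi+\eta(C_1-c_1\omega)}\quad\text{on }\mathbb R^d .$$

**Lemma 4.2 (Weighted exit bounds).** *Suppose that $G$ has an inner function and outer functions $\Psi_1,\Psi_2$, possibly equal. Put $\mathcal E=\exp\{\eta\sum_{k<m}G(X_k)\}$. Then, for every $R>0$,*

$$\mathbb E\mathcal E\le C,\qquad\mathbb E[\mathcal E;\tau\le m]\le e^{-c\rho^2},\qquad\mathbb E[\mathcal E;\tau_R\le m]\le CT\sup_{|x|>R}e^{\Psi_2(x)-\Psi_1(x)}. \tag{18}$$

*The constants depend only on the model and on $c_1,C_1$.*

*Proof.* Let $\phi$ be inner and $\Psi$ outer, and put $c_2=c_1/(8\delta)$. We claim that for $e^{-c_2\rho^2}\le\epsilon\le1/T$, the function $\mathcal V=e^\phi+\epsilon e^\Psi$ satisfies

$$e^{\eta G}P\mathcal V\le(1+C\eta/T)\mathcal V. \tag{19}$$

As in the preceding proof, $e^{\eta G}Pe^\Psi\le e^\Psi+C\eta$. Together with the inner inequality, this proves (19) on $B_\rho$.

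Outside $B_\rho$, the function $\omega$ is uniformly large. Put $y=\eta\omega(x)$, so that $\eta G\le2C_1y$. Taylor's formula and boundedness of $\phi$ give $Pe^\phi-e^\phi\le C\min(1,\eta|x|^2)\le C\min(1,y)$. Hence

$$e^{\eta G}Pe^\phi-e^\phi\le C\min(1,y)e^{2C_1y},\qquad\epsilon(e^{\eta G}Pe^\Psi-e^\Psi)\le-c\min(1,y)\,\epsilon e^\Psi .$$

By (15), $\Psi-2C_1y\ge c_1U/2\ge2c_2\rho^2$. The negative term therefore dominates, which proves (19).

It follows that $(1+C\eta/T)^{-j}e^{\eta\sum_{k<j}G(X_k)}\mathcal V(X_j)$ is a supermartingale. Since $\mathcal V\ge e^{-1}$,

$$\mathbb E_xe^{\eta\sum_{k<j}G(X_k)}\le C\mathcal V(x),\qquad j\le m.$$

This gives the first bound in (18).

Now take two such functions $\mathcal V_1,\mathcal V_2$. Use the last bound with $\mathcal V_2$ after $\tau_R$, and optional stopping with $\mathcal V_1$ up to $\tau_R$. We obtain

$$\mathbb E[\mathcal E;\tau_R\le m]\le C\sup_{|x|>R}\mathcal V_2(x)/\mathcal V_1(x).$$

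The choice $\mathcal V_i=e^\phi+T^{-1}e^{\Psi_i}$ gives the third bound. For the second, keep $\mathcal V_1$ and take $\mathcal V_2=e^\phi+e^{-c_2\rho^2}e^{\Psi_1}$. Outside $B_\rho$ their ratio is at most $CTe^{-c_2\rho^2}$, and $T=e^\rho$. □

### 4.3 Excursions on the deviation event

We pass from exponential weights to the random boundary by the method of mixtures [dlPKL04].

**Lemma 4.3 (Mixture bound).** *Let $\mathcal B=\{V_\rho<\nu_0T/4\}\cup\{\max_{k\le m}U(X_k)>T\}$. Then $\mathbb P(\mathcal B)\le Ce^{-cT/\rho^2}$. For $\rho\le R\le\infty$, $0\le z\le r$, $0<\gamma'\le1$ and any event $E$,*

$$\mathbb P(W_R>z,\,E)\le CrTe^{-\gamma'z^2/2}\sup_{0<\lambda\le\lambda_*}\mathbb E\big[e^{\gamma'(\lambda N_R-\lambda^2V_R/2)};E\big]+\mathbb P(\mathcal B). \tag{20}$$

*Proof.* Take $u_0$ from the proof of Lemma 3.2, and put $\phi=\rho^{-2}\chi u_0$. On $B_\rho$,

$$\log Pe^\phi-\phi=P\phi-\phi+O(\eta\rho^{-4})=\eta\rho^{-2}(v-\nu_0+o(1)).$$

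Thus $\phi$ is inner for $G=\rho^{-2}(\nu_0/2-v\mathbf 1_{B_\rho})$. Since $G\le1$, the function $\kappa U/2$ is outer. The first bound in (18) and Markov's inequality control the first event in $\mathcal B$. Inequality (17) controls the second.

Outside $\mathcal B$ we have $\nu_0T/4\le V_R\le e^{CT}$, by (15) and $v\le Cq$. Suppose also that $W_R>z$ and $z+1\le\lambda\sqrt{V_R}\le z+2$. Then $e^{-CT}\le\lambda\le\lambda_*$ and $\lambda N_R-\lambda^2V_R/2\ge z^2/2-2$. These values of $\lambda$ have $d\lambda/\lambda$-measure at least $1/(z+2)$, while $[e^{-CT},\lambda_*]$ has measure at most $CT$. Fubini's theorem gives (20). □

Since $T/\rho^2\gg r^2$, the term $\mathbb P(\mathcal B)$ is negligible at every level considered below. The weight in (20) is a constant multiple of $\mathcal E$ for

$$G_\lambda=\gamma'(\lambda H-\lambda^2v/2)\mathbf 1_{B_R}-1/T. \tag{21}$$

By (8), (10) and (11), on $B_\rho$,

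$$\log Pe^{\lambda F_+}-\lambda F_+\le-\eta(\lambda H-\lambda^2v/2)+o(\eta/T).$$

Apply this at $\gamma'\lambda$ and use $\gamma'^2\le\gamma'$. It shows that $\gamma'\lambda F_+$ satisfies the conditions on an inner function for $G_\lambda$.

**Proposition 4.4 (Conditional localization).** *Under (4), $\mathbb P(W_R>z,\ \tau\le m)=o(\overline\Phi(z))$ uniformly in $0\le z\le r$.*

*Proof.* Take $\gamma'=1$ in (21). For $1\le|x|\le R$, (13) and (4) give

$$\frac{\lambda|H(x)|}{\omega(x)}\le\frac{C\lambda_*D(x)}{|x|}\le C\lambda_*(1+\eta R^{2\beta-1})\to0 .$$

Thus $G_\lambda\le o(1)(1+\omega)$ everywhere, and $\kappa U/2$ is outer by Lemma 4.1. By (18) and (20), the probability is at most $CrTe^{-c\rho^2}e^{-z^2/2}+\mathbb P(\mathcal B)$. Compare this with $\overline\Phi(z)\ge ce^{-z^2/2}/(1+z)$. □

## 5 Gaussian tails

### 5.1 Paths confined to the logarithmic ball

The change of measure below follows [Sun26b, Section 5]. The approximate identity (12) replaces contraction of the tilted kernel.

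**Proposition 5.1 (Confined tails).** *Uniformly in $0\le z\le r$, $\mathbb P(W>z,\ \tau>m)=(1+o(1))\overline\Phi(z)$.*

*Proof.* Put $S_\pm=\sum_{k<m}\{F_\pm(X_{k+1})-PF_\pm(X_k)\}$. On $\{\tau>m\}$, summing (10) gives

$$S_--a_*\le N\le S_++a_*,\qquad a_*=C(\rho+\eta^2T)=o(\sqrt T/r).$$

The event $\{V=0\}$ lies in $\mathcal B$. It therefore suffices to show, for either pair $(F,S)=(F_\pm,S_\pm)$ and $a=\pm a_*$, that

$$\mathbb P(S>z\sqrt V+a,\ \tau>m)=(1+o(1))\overline\Phi(z). \tag{22}$$

By continuity, choose $\lambda\in[0,\lambda_*]$ with $\lambda\sqrt{T\nu(\lambda)}=z$. Put $\sigma^2=T\nu(\lambda)$ and $t=V/\sigma^2$. Let $\mathbb Q$ be the law of the chain with kernel $Q_\lambda$.

*Exit and clock under the tilt.* On $B_\rho$, Cauchy–Schwarz, $\psi_x(\lambda)\ge0$, (11) and (16) give

$$Q_\lambda e^{\kappa U/4}\le(Pe^{\kappa U/2})^{1/2}e^{\psi_x(2\lambda)/2}\le e^{\kappa U/4+\eta(C-c\omega)}.$$

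As in (17), $\mathbb Q(\tau\le m)\le CTe^{-c\rho^2}$.

Since $|\lambda F|\le1$, we have $Q_\lambda\le e^2P$. By (9), the differences $g_\lambda(X_{k+1})-Q_\lambda g_\lambda(X_k)$ with $k<\tau$ are conditionally sub-Gaussian under $\mathbb Q$, with proxy $C\eta$. Sum (12) along a path with $\tau>m$, noting that the endpoint terms are $O(\rho)$. For some deterministic $\epsilon_1=o(r^{-2})$, we obtain

$$\mathbb Q(\tau>m,\ |t-1|>\epsilon_1+y)\le2e^{-cTy^2},\qquad y\ge0. \tag{23}$$

For a large constant $C$, the event

$$\mathcal G=\{\tau>m,\ |t-1|\le\epsilon_1+C\sqrt{\log T/T}\}$$

has $\mathbb Q(\mathcal G^c)\le T^{-2}$. On $\mathcal G$ we have $t=1+o(r^{-2})$, by (3).

*Normal approximation under the tilt.* Let

$$M=\sigma^{-1}\sum_{k<m\wedge\tau}\{F(X_{k+1})-Q_\lambda F(X_k)\}.$$

Its increments are bounded by $C\rho/\sqrt T$. By (11), its predictable variation is $1+o(r^{-2})$ on $\mathcal G$. By (F4), $M$ is within Kolmogorov distance $o(1/r)$ of $N(0,1)$.

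Put $Y=(S-z\sqrt V-a)/\sigma$. On $\mathcal G$ we have $S=\sigma M+\sum_{k<m}\psi_{X_k}'(\lambda)$. Integrating (11) once gives

$$Y=M+z(t-\sqrt t)+o(1/r)=M+o(1/r)\quad\text{on }\mathcal G.$$

So $Y$ satisfies the same normal approximation. The function $y\mapsto e^{-zy}\mathbf 1_{\{y>0\}}$ has total variation at most two, whence

$$\mathbb E^{\mathbb Q}[e^{-zY};Y>0]=e^{z^2/2}\overline\Phi(z)+o(1/r). \tag{24}$$

*Removing the tilt.* We have $d\mathbb P/d\mathbb Q=\exp\{-\lambda S+\sum_{k<m}\psi_{X_k}(\lambda)\}$. On $\{\tau>m\}$ the sum equals $\lambda^2V/2+o(1)$, and $\lambda a\to0$. The left side of (22) is therefore

$$e^{-z^2/2+o(1)}\,\mathbb E^{\mathbb Q}\big[e^{-zY}e^{z^2(\sqrt t-1)^2/2};\ Y>0,\ \tau>m\big].$$

On $\mathcal G$ the second factor in the expectation is $1+o(1)$. By (23) and $z^2=o(T)$, we have $\mathbb E^{\mathbb Q}[e^{z^2(t-1)^2};\tau>m]\le C$. Cauchy–Schwarz then bounds the contribution of $\mathcal G^c$ by $C/T$. Since $e^{z^2/2}\overline\Phi(z)\ge c/(1+r)$, (24) proves (22). □

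*Proof of Theorem 2.2.* On $\{\tau>m\}$ we have $W_R=W$. Add Propositions 4.4 and 5.1. □

### 5.2 Removing the trimming

*Proof of the positive parts of Theorem 2.3.* The statistics $W$ and $W_R$ agree unless $\tau_R\le m$. By (17), it suffices to find $R$ satisfying (4) and $\theta<\kappa$ such that

$$Te^{-\theta U(R)}=o(\overline\Phi(r)). \tag{25}$$

For (a), take $R=r\sqrt T$. Conditions (3) and (5) give (4). Moreover, $U(R)\ge c\min(R^2,R^{2-2\beta}/\eta)$. This dominates $r^2$ by (5), and it dominates $\log T$ because $\beta<1$. Thus (25) holds.

For (b), take $R=r\sqrt T/\log^2T$. Then (4) holds because $\eta r^2=O(\log T)$. Here

$$U(R)=\frac1{\eta K^2}\log\Big(1+\frac{K^2\eta r^2T}{(\delta+\eta K^2)\log^4T}\Big). \tag{26}$$

Choose $u'$ and $\theta<\kappa$ with $\bar u<u'<2\theta/K^2$. The function $y\mapsto y^{-1}\log(1+Ay)$ decreases for each $A>0$, and $\eta r^2\le u'\log T$. Hence $U(R)/r^2\ge(1+o(1))/(K^2u')$, so $\theta U(R)\ge(\frac12+c)r^2$. Since also $U(R)\ge U(\rho)\ge c\log^2T$, (25) follows. □

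## 6 A planar obstruction with Gaussian noise

In this example the gradient noise is orthogonal to $\nabla f$. It can drive an excursion without changing the normalizer.

For $0<\vartheta<\pi/2$, put $\mathbf a=(\cos\vartheta,\sin\vartheta)$, $\mathbf n=(\sin\vartheta,-\cos\vartheta)$ and $K_1=K\cos\vartheta$. Start at the origin and take

$$b(x)=(-\kappa x_1,-2\kappa x_2),\qquad Z(x,\zeta)=K(1+x_1^2)^{\beta/2}\zeta\,\mathbf a,\qquad h=\mathbf n\cdot b,$$

with $\zeta$ standard normal. This model lies in $\mathcal M(\beta,\kappa,K)$. We have $f(x)=\mathbf n\cdot x$, $H=h$ and $v=\delta$, and $\eta v$ is the exact conditional variance of $f(X_1)$. For $Y_k=\mathbf n\cdot X_k$,

$$\begin{gathered}Y_{k+1}=(1-2\eta\kappa)Y_k+\eta\kappa\sin\vartheta\,X_k^{(1)}+\sqrt{\eta\delta}\,\mathbf n\cdot\xi_{k+1},\\ W=\frac{Y_m}{\sqrt{\delta T}}-\frac1{\sqrt m}\sum_{k=1}^m\mathbf n\cdot\xi_k .\end{gathered} \tag{27}$$

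We also use $\sup_k\mathbb E|X_k|^2\le C$. This holds in every model, because (2) gives $\mathbb E_x|X_1|^2\le(1-c\eta)|x|^2+C\eta$.

*Proof of the negative parts of Theorem 2.3.* In case (a), pass to a subsequence on which the ratio in (5) is bounded below by a positive constant. In case (b), pass to one on which $\eta r^2/\log T\ge u'>2\kappa/K^2$. In both cases $\eta r^2\to\infty$, so (3) gives $\eta^{-2}\le T\le\eta^{-3}$.

Put $\mu=\eta^{-1/2}/\log T$ and $g_j=(1+\eta\kappa)^j$. Let $n$ be the least integer with $\mu g_n\ge6r\sqrt{\delta T}/\sin\vartheta$. Then $\mu,g_n\to\infty$ and $n=O(\eta^{-1}\log T)$. In particular $n<m$ and $\eta^2n\to0$.

*A change of measure that reverses the drift.* Write $y_j=X^{(1)}_{m-n+j}$. Define $\mathbb P^*$ by shifting the Gaussian inputs in the last $n$ steps. In the step from $y_j$, give $\zeta$ and $\xi$ the conditional means

$$\frac{2\kappa y_j}{K_1(1+y_j^2)^{\beta/2}}\qquad\text{and}\qquad\frac{\kappa\mu\sqrt{\eta/\delta}}{\cos\vartheta}\,\mathbf a .$$

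The variables $\mathbf n\cdot\xi_k$ remain independent and standard normal. Under $\mathbb P^*$, the difference $y_{j+1}+\mu-(1+\eta\kappa)(y_j+\mu)$ is conditionally centered, with variance at most $C\eta(1+\eta y_j^2)$. Thus $M_j=(y_j+\mu)/g_j-\mu$ is a martingale, and

$$\max_{j\le n}\mathbb E^*M_j^2\le C+C\eta^2n\Big(\mu^2+\max_{j\le n}\mathbb E^*M_j^2\Big).$$

The maximum is therefore $o(\mu^2)$. Hence $y_j=\mu(g_j-1)+o(\mu g_j)$ in $L^2(\mathbb P^*)$, uniformly in $j$.

Insert this into (27) and use

$$\eta\kappa\sum_{j<n}(1-2\eta\kappa)^{n-1-j}g_j=\frac{g_n-(1-2\eta\kappa)^n}3 .$$

We obtain $Y_m/(r\sqrt{\delta T})\to2$ in $L^2(\mathbb P^*)$. Consequently $\mathbb P^*(W>r)\to1$.

*The cost.* The relative entropy $\mathcal K$ of $\mathbb P^*$ with respect to $\mathbb P$ is half the expected sum of the squared shifts. Jensen's inequality and $\mathbb E^*y_j^2\le(2\mu g_j)^2$ give

$$\mathcal K\le\frac{2\kappa^2}{K_1^2}\sum_{j<n}(2\mu g_j)^{2-2\beta}+Cn\eta\mu^2,\qquad n\eta\mu^2=o(1/\eta)=o(r^2).$$

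If $\beta<1$, the first term is at most $C_0K^{-2}\eta^{-1}(r\sqrt T)^{2-2\beta}$, with $C_0$ independent of $K$. A sufficiently large $K$ gives $\mathcal K\le r^2/4$.

If $\beta=1$, the sum equals $n=(1+o(1))\log(T\eta r^2)/(2\eta\kappa)$. Since $\log(\eta r^2)=o(\eta r^2)$,

$$\mathcal K\le\Big(\frac\kappa{K_1^2u'}+o(1)\Big)r^2 .$$

Choose $\vartheta$ so small that $K_1^2u'>2\kappa$.

In both cases $\mathcal K\le(\frac12-c)r^2$. The entropy inequality $\mathbb P^*(E)\log(1/\mathbb P(E))\le\mathcal K+\log2$, applied to $E=\{W>r\}$, shows that $\mathbb P(W>r)/\overline\Phi(r)\to\infty$ along the subsequence. □

## 7 The exact transition for two sample losses

In the model (6), $b(x)=-\kappa x$, $Z=(\varepsilon+\kappa)x$ and $\Sigma(x)=sx^2$, with $s=1-\kappa^2$. Concavity of $y\mapsto\log\cosh\sqrt y$ and $\tanh(\alpha/2)=\kappa$ give the Kearns–Saul bound [KS98]

$$\log\mathbb Ee^{t\varepsilon}=\log\frac{\cosh(t-\alpha/2)}{\cosh(\alpha/2)}\le-\kappa t+\frac\kappa\alpha t^2 .$$

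So the model lies in $\mathcal M(1,\kappa,K)$ with $2\kappa/K^2=\alpha$. We have $f(x)=-x$ and

$$N=\kappa\eta\sum_{k<m}X_k,\qquad V=\delta T+s\eta^2\sum_{k<m}X_k^2 .$$

The normalizer now grows during an excursion. To make $W$ large, the chain must stay at a nearly constant height for about $sr^2/\kappa^2$ steps. Each step costs $\frac12\log(1/s)$, and this produces the constant $\gamma$.

### 7.1 A climb followed by a plateau

**Lemma 7.1 (Lower bound).** *If $0<u\le\infty$, then $\log\mathbb P(W>r)\ge-(\gamma+\alpha/u+o(1))r^2/2$.*

*Proof.* Fix $\epsilon>0$ and put

$$n_0=\lceil1/\eta\rceil,\qquad n_1=\Big\lceil\frac{\log T}{2\kappa\eta}\Big\rceil,\qquad n_2=\Big\lceil\frac{(1+\epsilon)sr^2}{\kappa^2}\Big\rceil,\qquad k_0=m-n_0-n_1-n_2 .$$

Then $n_1+n_2=O(r^2)=o(\eta^{-4/3})$, $\eta n_2\to\infty$ and $k_0>0$.

*The first $k_0$ steps.* The process $X_k+\kappa\eta\sum_{j<k}X_j$ is a martingale with second moment $O(T)$. By symmetry and Markov's inequality, with probability at least $1/4$ we have $X_{k_0}\ge0$, and these steps contribute $O(\sqrt T)$ to $N$ and $O(T)$ to $V$.

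*The next $n_0$ steps.* Require $\varepsilon=1$ and $\xi\ge1$ in each step. This has probability $e^{-O(1/\eta)}$. The chain increases to a value $y_1\ge\sqrt{\delta/\eta}$.

*The remaining steps.* Relabel their inputs from one, and let $A_j=\varepsilon_1+\dots+\varepsilon_j$. Require

$$|A_j-\kappa(j\wedge n_1)|\le\eta^{-3/4},\qquad j\le n_1+n_2. \tag{28}$$

Consider the product law under which the first $n_1$ signs have mean $\kappa$ and the last $n_2$ have mean zero. By Kolmogorov's inequality, (28) has probability tending to one under this law. The density of the true law with respect to it is

$$e^{-\alpha A_{n_1}}\,s^{n_2/2}\,e^{-\alpha(A_{n_1+n_2}-A_{n_1})/2}.$$

Hence the true probability of (28) is at least

$$\exp\Big\{-\frac{\alpha\log T}{2\eta}-\frac{(1+\epsilon)\gamma r^2}2-O(\eta^{-3/4})\Big\}.$$

On (28), the products $\Pi_j=\prod_{i\le j}(1+\eta\varepsilon_i)$ equal $(1+o(1))e^{\eta\kappa(j\wedge n_1)}$, uniformly in $j$. The state after $j$ of these steps is

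$$\Pi_j\Big(y_1+\sqrt{\eta\delta}\sum_{i\le j}\xi_i/\Pi_i\Big).$$

Given the signs, the second term in parentheses is a martingale with variance $o(\eta^{-1/3})$. With probability tending to one, its modulus stays below $\eta^{-1/4}=o(y_1)$.

On all these events, the last $n_2$ states equal $(1+o(1))y$, where $y=y_1e^{\eta\kappa n_1}\ge\sqrt{\delta T/\eta}$. The preceding $n_0+n_1$ states contribute $O(y/\eta)$ to $\sum X_k$ and $O(y^2/\eta)$ to $\sum X_k^2$. Since $\eta n_2\to\infty$,

$$N=(1+o(1))\kappa\eta n_2y,\qquad V=(1+o(1))s\eta^2n_2y^2 .$$

Thus $W=(1+o(1))\kappa\sqrt{n_2/s}>r$. Multiply the probabilities, use $1/\eta=o(r^2)$, and let $\epsilon\downarrow0$. □

On the constructed event $X_m>0$. The same lower bound therefore holds for $(N+X_m)/\sqrt V$, which is a martingale divided by the square root of its exact predictable variation. Correcting the endpoint term does not remove the obstruction.

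### 7.2 The matching upper bound

**Lemma 7.2 (Outer functions without trimming).** *Fix $0<\gamma'<\gamma$ and $0<\theta<\kappa$, and take $R=\infty$ in (21). Then $G_\lambda\le C(1+\omega)$, and $G_\lambda$ has an outer function $\Psi_\theta=\theta U+O(1/\eta)$. The constants are uniform in $0<\lambda\le\lambda_*$.*

*Proof.* With $y=\lambda\eta x$,

$$\eta G_\lambda(x)\le\gamma'(\kappa y-sy^2/2)\le\frac{\gamma'\kappa^2}{2s}=\frac{\gamma'}{2\gamma}\log(1/s). \tag{29}$$

Together with (15), this gives $G_\lambda\le C(1+\omega)$.

For a small constant $y_0>0$, let $J=\{x:y_0\le|y|\le2\kappa/s\}$. The interval $U(J)$ has length at most $2(\eta K^2)^{-1}\log(2\kappa/(sy_0))$. Let $\Lambda'$ equal $\kappa/2$ on this interval and $\theta$ at distance at least $1/\eta$ from it, with linear interpolation between. Put $\Lambda(0)=0$ and $\Psi_\theta=\Lambda(U)$. Then $\Psi_\theta=\theta U+O(1/\eta)$, and (16) holds with constants $c,C$ independent of $y_0$ and $\lambda$.

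Off $J$, (29) gives $\eta G_\lambda\le\kappa\min(y_0,\lambda\eta|x|)$. Use the first entry of the minimum when $\eta x^2\ge1$, and the second otherwise. By (15), a small $y_0$ gives $G_\lambda\le1+c\omega/2$. The outer inequality follows there from (16).

On $J$ we have $\eta x^2\ge y_0^2/(\eta\lambda_*^2)\to\infty$. Since $\Gamma=\eta\varepsilon x+\sqrt{\eta\delta}\xi$ and $\kappa/K^2=\alpha/2$, the first bound in (16) becomes

$$\Psi_\theta(x+\Gamma)-\Psi_\theta(x)\le(\alpha/2+o(1))\varepsilon+o(1)\xi+C\eta(1+\xi^2),$$

with deterministic $o(1)$ terms. As $\mathbb Ee^{\alpha\varepsilon/2}=\sqrt s$, we get $Pe^{\Psi_\theta}\le(\sqrt s+o(1))e^{\Psi_\theta}$. By (29) and $\gamma'<\gamma$, it follows that $e^{\eta G_\lambda}Pe^{\Psi_\theta}\le e^{\Psi_\theta-c'}$ on $J$, for some $c'>0$. This suffices because $\eta\omega\le K^{-2}$. □

*Proof of Theorem 2.5.* The case $u=0$ is covered by Theorem 2.3(b). If $u=\infty$, (20) and the first bound in (18) give $\mathbb P(W>r)\le e^{-(\gamma'+o(1))r^2/2}$ for each $\gamma'<\gamma$. With Lemma 7.1, this proves (7).

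Let $0<u<\infty$ and $R=r\sqrt T/\log^2T$. Then (4) holds, and (26) gives $\kappa U(R)=(\alpha/u+o(1))r^2/2$.

Apply (20) to the untrimmed statistic with $E=\{\tau_R\le m\}$. Use the third bound in (18) with $\Psi_1=\Psi_{\kappa-\epsilon}$ and $\Psi_2=\Psi_\epsilon$. Both $1/\eta$ and $\log T$ are $o(r^2)$. Letting $\epsilon\downarrow0$ and $\gamma'\uparrow\gamma$, we obtain

$$\mathbb P(W>z,\ \tau_R\le m)\le\exp\Big\{-\frac{\gamma z^2}2-\frac{\alpha r^2}{2u}+o(r^2)\Big\} \tag{30}$$

uniformly in $0\le z\le r$. For the other paths,

$$\mathbb P(W>z,\ \tau>m)\le\mathbb P(W>z,\ \tau_R>m)\le\mathbb P(W_R>z).$$

Both ends equal $(1+o(1))\overline\Phi(z)$, by Proposition 5.1 and Theorem 2.2.

If $\alpha/u>1-\gamma$, the right side of (30) is $o(\overline\Phi(z))$ uniformly, so $W$ has Gaussian tails up to $r$. If $\alpha/u<1-\gamma$, it dominates $\overline\Phi(r)$ at $z=r$. Lemma 7.1 then gives (7). □

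## 8 Consequences and scope

### 8.1 Convex sample losses

One of the two sample losses in (6) is concave. For minibatches from a finite family of convex losses with Lipschitz gradients, a small gradient step is nonexpansive. Then $O=b(x)+Z(x,\zeta)$ satisfies, almost surely,

$$|O|\le C(1+|x|),\qquad|x+\eta O|\le|x|+C\eta. \tag{31}$$

**Corollary 8.1 (No barrier for convex sample losses).** *Under Assumption 2.1 and (31), $W$ has Gaussian tails up to $r$ along every admissible schedule, even if $\beta=1$.*

*Proof.* Put $w=\sqrt q$ and $Y=w(x)+C\eta-w(x+\eta O)$. By (31), $0\le Y\le M:=C'\eta w(x)$. Outside a fixed ball, Jensen's inequality and (2) give $\mathbb EY\ge cM$. There, convexity gives $\mathbb Ee^{-Y}\le1-c(1-e^{-M})$.

Since $\|w\|_{[2]}\le2$, the thermal step multiplies the expectation of $e^w$ by at most $e^{C\eta}$. Hence $Pe^w\le e^{w+C\eta}$ everywhere, and $Pe^w\le e^w$ outside a larger fixed ball. As in (17), $\mathbb P(\tau_R\le m)\le CTe^{-R}$. The radius $R=r^2+\log^2T$ satisfies (4) and makes this probability $o(\overline\Phi(r))$. Apply Theorem 2.2. □

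### 8.2 Computed statistics

The positive results tolerate the numerical errors allowed in [Sun26b]. Suppose that $\widehat V>0$, and that $\widehat V/V_R=1+o(r^{-2})$ and $\widehat N-N_R=o(\sqrt T/r)$ outside an event of probability $o(\overline\Phi(r))$. By Lemma 4.3, $V_R\ge\nu_0T/4$ outside another such event. The threshold therefore moves by $o(1/r)$, and our results at radius $r+1$ give Gaussian tails up to $r$ for $\widehat N/\sqrt{\widehat V}$. When the model bounds are known, the constructions in [Sun26b, Section 9] accept any finite array of states, so they can be run on the retained ones.

### 8.3 What is sharp

The thresholds in Theorem 2.3 are sharp over a class. An individual model can do better, as Theorem 2.5 and Corollary 8.1 show. Since $\gamma\to0$ as $p\to0$, the factor $2$ in $2\kappa/K^2$ cannot be increased even for scalar models with two sample losses.

We do not decide the boundary cases $\bar u=2\kappa/K^2$ and $u=\alpha/(1-\gamma)$. The schedule conditions (3) are a standing assumption, and we do not claim that they are necessary. Dimension and temperature are fixed, and the target is $\pi_\eta h$.
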